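\documentclass[letterpaper,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\q}{\mathbf{q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\vmin}{v_{\min}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\huge Persistent Robotic Tasks: \\ A Short Proof of the Linear
  Programs for Speed Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Smith, Schwager, and Rus on
  optimal speed control for persistent monitoring. A robot follows a
  fixed closed path and serves finitely many points, each of which it
  covers on finitely many arcs. At each point a field grows at a
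  constant rate, and is drained at a constant rate while the point is
  covered. The theorem says that any optimal solution of a certain
  linear program minimizes the long-run peak of the field, among
  controllers that obey the speed limits and are constant on the cells
  of a given uniform partition of the path. The original proof
  constructs a periodic steady state, proves it unique, and solves for
  it. We bypass the steady state by applying the classical busy period
  argument for queues to the trajectory itself. A single lemma gives
  both the optimality theorem and the companion theorem on stabilizing
  controllers. The same argument proves the multi-robot stability
  theorem without the assumption of rational cycle times.
\end{abstract}

\section{Introduction}

This paper concerns a robot that circles a closed path forever, removing
a quantity that keeps building up at finitely many points. The quantity
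might be dust on a floor, or uncertainty about a changing scene. The
robot can choose only its speed, and time spent near one point lets the
quantity grow at the others. The aim is to keep the worst long-run
buildup small.

Smith, Schwager, and Rus~\cite{SSR} introduced this problem and reduced
it to linear programming, for controllers whose reciprocal is a
combination of finitely many rectangular basis functions. They name two
main results. Their Theorem~III.1 gives a linear program (LP) that is
feasible exactly when such a controller can stabilize the field. Their
Theorem~III.8, the harder of the two, gives an LP whose optimal solutions
minimize the long-run peak.\footnote{Statement numbers, and our remarks
  on misprints, refer to the arXiv version of~\cite{SSR} of February
  2011.}

The proof of Theorem~III.8 in~\cite{SSR} passes through five
intermediate results. These give a stability criterion (Lemma~II.5), show
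that the field eventually vanishes in every cycle (Lemma~III.5),
construct a unique periodic steady state (Proposition~III.4), and compute
its valleys and its peaks (Lemmas~III.6 and~III.7). The steady state
ensures that the field was last zero at most one cycle ago, so that only
finitely many arcs of the path need to be examined.

It turns out that one never needs to know how long ago the field was
zero. The field equals the net production over the arc traveled since its
last zero, however long that arc is. Under a stabilizing controller a
full cycle has negative net production. Deleting full cycles from the arc
therefore gives an upper bound, and the bound involves the same finitely
many arcs. The matching lower bound holds because the field is
nonnegative.

\subsection{Contributions}

We work directly from the field equation and use no result of~\cite{SSR}
or of queueing theory.
\begin{enumerate}
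\item We replace the five intermediate results by one
  (Lemma~\ref{lem:peak}). Its proof needs no periodic solution, no
  uniqueness theorem, and no comparison between trajectories.

\item We deduce both single robot theorems under the hypotheses
  of~\cite{SSR} (Theorems~\ref{thm:stab} and~\ref{thm:opt}). For
  optimality these include that each point is covered on finitely many
  arcs. An optimal solution of the LP is shown to be at least as good as
  every controller of the given form that obeys the speed limits, whether
  or not that controller is stabilizing.

\item We prove the multi-robot stability theorem
  \cite[Theorem~IV.4]{SSR}, in which consumption rates add, for arbitrary
  real cycle times (Theorem~\ref{thm:multi}). The proof in~\cite{SSR}
  assumes rational cycle times, with a remark that the assumption could
  be removed.
\end{enumerate}
Two details of the statement of \cite[Theorem~III.8]{SSR} need care. One
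limit of integration in its coefficients is misprinted, and its LP has
strict inequalities, so an optimal solution need not exist. A small
example shows that both points matter.

\subsection{Related Work}

The closest work is~\cite{SSR} itself, whose argument is the only proof
of the optimality theorem that we know in the literature. Several of our
steps appear there. The balance inequality~\eqref{eq:balance} is used in
its Lemma~II.5, the argument that the field must reach zero is in its
Lemma~III.5, and its Lemma~III.6 looks back to the last zero of the
steady state. Our contribution is to notice that these steps suffice
without the steady state, once full cycles are deleted from the arc.

The underlying ideas are classical in queueing theory. Measuring a
backlog from the start of the current busy period leads to the maximum
formulas of Lindley~\cite{Lindley}, Reich~\cite{Reich}, and
Loynes~\cite{Loynes}, and to the backlog bounds of network
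calculus~\cite{Cruz,LBT}. Our multi-robot bound is of this last kind.
Reducing the past to a single period is also familiar for queues with
periodic arrivals; see, for example,~\cite{Hajek}. One could prove the
theorem by first establishing Reich's formula for the field, then showing
that the initial condition drops out, then reducing to one period, and
finally maximizing over both ends of an arc. Our proof is a shortcut
through that route. It uses only the observation behind the formula, and
the dynamics supply the ends of the arc. The formula itself becomes a
by-product (Remark~\ref{rem:steady}).

In persistent monitoring, the analogy with queues is made explicit by
Cassandras, Ding, and Lin~\cite{CDL}, who minimize the average field over
a finite horizon. Steady-state cycles in which every visit empties its
target are studied in~\cite{WC,HBCA}. In the present problem a visit may
leave the field positive, and so arcs that span several visits must be
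considered. Pinto et al.~\cite{Pinto} minimize a long-run peak under
Kalman filter dynamics, and they too work through a periodic steady
state.

Section~\ref{sec:model} recalls the model and records the two facts on
which the proof rests. Section~\ref{sec:single} proves the single robot
theorems, and Section~\ref{sec:multi} treats several robots. The example
is in Section~\ref{sec:example}, and Section~\ref{sec:conclusions}
concludes.

\section{Problem Formulation and Field Balance}
\label{sec:model}

This section restates the model of~\cite{SSR} and integrates its field
equation along an arc of the path.

\subsection{Persistent Tasks}

The path has length one. We let the position $\theta\in\mathbb{R}$ keep
increasing from cycle to cycle, so that all data attached to the path are
$1$-periodic in $\theta$. A \emph{speed controller} is a positive,
measurable, $1$-periodic function $v$ with finite cycle time
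$T:=\int_0^1 d\theta/v(\theta)$. It is \emph{admissible} if
$\vmin(\theta)\leq v(\theta)\leq\vmax(\theta)$ for all $\theta$, where
$\vmin$ and $\vmax$ are given positive speed limits. The robot starts at
$\theta_0$, and takes time $\int_s^u d\theta/v(\theta)$ to go from $s$
to $u$. We write $\theta(t)$ for its position at time $t$.

The points of interest form a finite set $Q=\{\q_1,\ldots,\q_m\}$. Each
$\q\in Q$ has a production rate $p(\q)>0$, a consumption rate
$c(\q)>p(\q)$, and a measurable set $F(\q)$ of positions from which the
robot covers it. Let $\I(\theta,\q)$ be the indicator function of
$F(\q)$. The \emph{field} $Z(\q,t)$ is nonnegative and Lipschitz in $t$,
and for almost every $t\geq0$ it satisfies
\begin{equation}
\label{eq:ode}
\dot Z(\q,t)=
\begin{cases}
  p(\q), & \theta(t)\notin F(\q),\\
  p(\q)-c(\q), & \theta(t)\in F(\q),\ Z(\q,t)>0,\\
  0, & \theta(t)\in F(\q),\ Z(\q,t)=0.
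\end{cases}
\end{equation}

The optimality LP is written in terms of the positions at which coverage
begins and ends. For that LP only, we need the following assumption,
which is also made in~\cite{SSR}.

\begin{assumption}[Finitely Many Visits per Cycle]
\label{ass:visits}
For each $\q\in Q$ there is an integer $\ell=\ell(\q)\geq1$ such that
$F(\q)=\bigcup_{k\in\mathbb{Z}}[x_k,y_k]$, where
\[
x_k\leq y_k\leq x_{k+1},\quad x_{k+\ell}=x_k+1,\quad y_{k+\ell}=y_k+1 .
\]
\end{assumption}

\subsection{Field Stability and Net Production}

For given initial conditions, the long-run peak at $\q$ and the cost of
the controller are
\[
\HH(\q,v):=\limsup_{t\to\infty}Z(\q,t),\qquad
\HH(v):=\max_{\q\in Q}\HH(\q,v).
\]

\begin{definition}[Field Stabilizing Controller]
\label{def:stable}
A controller $v$ is field stabilizing if there is a finite constant that
bounds $\HH(v)$ for all initial conditions.
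\end{definition}

Fix $v$ and $\q$, and omit $\q$ from the notation. For $u\geq\theta_0$,
let $z(u)$ be the field at the moment the robot reaches position $u$.
Then $z$ is continuous, and $\HH(\q,v)=\limsup_{u\to\infty}z(u)$. Define
the \emph{net production} over an arc $[s,u]$ by
\[
N(s,u):=\int_s^u\frac{p-c\,\I(\theta)}{v(\theta)}\,d\theta .
\]
By~\eqref{eq:ode} we have $\dot Z\geq p-c\,\I(\theta(t))$, with equality
where $Z>0$. Integrating over the time spent between $s$ and $u$, where
$\theta_0\leq s\leq u$, gives our first fact:
\begin{equation}
\label{eq:balance}
\begin{gathered}
z(u)\geq z(s)+N(s,u),\\
\text{with equality if $z$ has no zero in $(s,u)$.}
\end{gathered}
\end{equation}
Next, let $\tau:=\int_0^1\I(\theta)/v(\theta)\,d\theta$ be the coverage
time per cycle. Periodicity gives our second fact: for every $s$,
\begin{equation}
\label{eq:cycle}
N(s,s+1)=-D,\quad\text{where } D:=c\,\tau-p\,T .
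\end{equation}

\section{Single Robot Controllers: \\ Stability and Optimality}
\label{sec:single}

We first determine the long-run peak at one point under an arbitrary
speed controller. Theorems~\ref{thm:stab} and~\ref{thm:opt} then follow
because $N$ and $D$ are linear in $1/v$.

\subsection{The Long-Run Peak of the Field}

Under Assumption~\ref{ass:visits}, define for integers $k$ and $b\geq0$
\[
X_{k,b}:=N(y_{k-b},x_{k+1}),\qquad
M:=\max_{\substack{1\leq k\leq\ell\\ 0\leq b<\ell}}X_{k,b}.
\]
The arc in $X_{k,b}$ runs from the end of one visit to the start of a
later one, with $b$ visits in between. Periodicity and~\eqref{eq:cycle}
give
\begin{equation}
\label{eq:shift}
X_{k+\ell,b}=X_{k,b},\qquad X_{k,b+\ell}=X_{k,b}-D .
\end{equation}

\begin{lemma}[Long-Run Peak]
\label{lem:peak}
For every speed controller $v$, every $\q\in Q$, and all initial
conditions, the following hold.
\begin{enumerate}
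\item If $D\leq0$, then $\HH(\q,v)\geq Z(\q,0)$. If $D<0$, then
  $\HH(\q,v)=\infty$.
\item If $D>0$, then $\HH(\q,v)\leq pT$.
\item Under Assumption~\ref{ass:visits} we have $\HH(\q,v)\geq M$, with
  equality if $D>0$.
\end{enumerate}
\end{lemma}

Part~(iii) says that a stable field peaks, in the long run, at the
largest net production over an arc.

\begin{proof}
(i) By~\eqref{eq:balance} and~\eqref{eq:cycle},
\[
z(\theta_0+a)\geq z(\theta_0)-aD\qquad(a=1,2,\ldots).
\]
Now let $a\to\infty$.

(ii) If $z$ had no zero beyond $\theta_0$, the last display would be an
equality, and $z$ would become negative. So $z(s_0)=0$ for some
$s_0>\theta_0$. Given $u\geq s_0$, let $s$ be the last zero of $z$ in
$[s_0,u]$. By~\eqref{eq:balance},
\begin{equation}
\label{eq:last}
z(u)=N(s,u).
\end{equation}
Deleting full cycles from the start of $[s,u]$ only increases $N$,
by~\eqref{eq:cycle}, and an arc shorter than a cycle has $N\leq pT$.
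Hence $z(u)\leq pT$.

(iii) Since $z\geq0$, inequality~\eqref{eq:balance} gives
$z(x_{k+1})\geq X_{k,b}$ whenever $y_{k-b}\geq\theta_0$. As $X_{k,b}$ is
periodic in $k$, we get $\HH(\q,v)\geq M$.

Now let $D>0$. By~\eqref{eq:ode}, $z$ is nonincreasing on each visit
$[x_j,y_j]$ and strictly increasing on each gap $[y_j,x_{j+1}]$. So it
suffices to show that $z(u)\leq M$ at the points $u=x_{k+1}\geq s_0$. The
last zero $s$ in~\eqref{eq:last} is not in any $(y_j,x_{j+1}]$, where $z$
is positive. Nor is it in any $[x_j,y_j)$, for then $y_j\leq u$ would be
a later zero. Thus $s=y_{k-b}$ for some $b\geq0$, and~\eqref{eq:last}
and~\eqref{eq:shift} give
\[
z(x_{k+1})=X_{k,b}\leq X_{k,\,b\bmod\ell}\leq M. \qedhere
\]
\end{proof}

\subsection{The Program for a Field Stabilizing Controller}

For $j\in\{1,\ldots,n\}$, let $\beta_j$ be the indicator function of the
cell $[(j-1)/n,j/n)$, extended with period one. As in~\cite{SSR}, we
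consider the controllers $v_\alpha$ given by
\begin{equation}
\label{eq:form}
\frac{1}{v_\alpha(\theta)}=\sum_{j=1}^n\alpha_j\beta_j(\theta).
\end{equation}
Let $\vmax(j)$ be the infimum of $\vmax$ on the $j$th cell, and let
$\vmin(j)$ be the supremum of $\vmin$ there. Define
\[
K(\q,\beta_j):=\int_0^1\Big(\I(\theta,\q)-\frac{p(\q)}{c(\q)}\Big)
\beta_j(\theta)\,d\theta .
\]

\begin{theorem}[Field Stabilizing Controllers]
\label{thm:stab}
The controller $v_\alpha$ is admissible and field stabilizing if and only
if
\begin{align}
&\sum_{j=1}^n\alpha_jK(\q_i,\beta_j)>0
  &&\forall\; i\in\{1,\ldots,m\},\label{eq:stab}\\
&\frac{1}{\vmax(j)}\leq\alpha_j\leq\frac{1}{\vmin(j)}
  &&\forall\; j\in\{1,\ldots,n\}.\label{eq:box}
\end{align}
In particular, an admissible field stabilizing controller of the
form~\eqref{eq:form} exists exactly when these constraints are feasible.
\end{theorem}

\begin{proof}
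Constraint~\eqref{eq:box} restates admissibility. The sum
in~\eqref{eq:stab} equals $D(\q_i)/c(\q_i)$. If every $D(\q_i)$ is
positive, then $\HH(v_\alpha)\leq T\max_ip(\q_i)$ by
Lemma~\ref{lem:peak}(ii). Otherwise, by Lemma~\ref{lem:peak}(i), a large
initial field makes $\HH(v_\alpha)$ as large as we please.
\end{proof}

\subsection{The Program for an Optimal Controller}

Under Assumption~\ref{ass:visits}, substituting~\eqref{eq:form} into
$N(y_{k-b},x_{k+1})$ gives
$X_{k,b}(\q)=\sum_j\alpha_jX_{k,b}(\q,\beta_j)$, where\footnote{The
  corresponding display in~\cite{SSR} has $y_k$ as the upper limit of the
  first integral. Lemma~III.7 of~\cite{SSR}, from which that display is
  derived, has the correct limit $x_{k+1}$.}
\begin{multline}
\label{eq:coef}
X_{k,b}(\q,\beta_j):=p(\q)\int_{y_{k-b}}^{x_{k+1}}\beta_j(\theta)\,d\theta\\
-c(\q)\sum_{w=0}^{b-1}\int_{x_{k-w}}^{y_{k-w}}\beta_j(\theta)\,d\theta .
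\end{multline}
We can now prove the main theorem.

\begin{theorem}[Minimizing the Long-Run Peak]
\label{thm:opt}
Suppose that Assumption~\ref{ass:visits} holds, and consider the
following LP in the variables $\alpha_1,\ldots,\alpha_n$ and $B$:
\begin{align*}
\text{minimize}\;\;& B\\
\text{subject to}\;\;& \text{\eqref{eq:stab}, \eqref{eq:box}, and }
  \sum_{j=1}^n\alpha_jX_{k,b}(\q_i,\beta_j)\leq B
\end{align*}
for all $1\leq i\leq m$, $1\leq k\leq\ell(\q_i)$, and
$0\leq b<\ell(\q_i)$.
\begin{enumerate}
\item A pair $(\alpha,B)$ is feasible if and only if $v_\alpha$ is
  admissible and field stabilizing and $\HH(v_\alpha)\leq B$. In that
  case $\HH(v_\alpha)$ does not depend on the initial conditions.
\item If $(\alpha^*,B^*)$ is an optimal solution, then
  \[
  \HH(v_{\alpha^*})=B^*\leq\HH(v_\alpha)
  \]
  for every admissible controller $v_\alpha$ of the form~\eqref{eq:form}
  and all initial conditions.
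\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:stab}, constraints~\eqref{eq:stab}
and~\eqref{eq:box} say that $v_\alpha$ is admissible and field
stabilizing. When they hold, $\HH(v_\alpha)=\max_iM(\q_i)$ by
Lemma~\ref{lem:peak}(iii). The remaining constraints say that this
maximum is at most $B$.

(ii) By~(i), $\HH(v_{\alpha^*})=B^*$, and no admissible field stabilizing
$v_\alpha$ does better. Now take any admissible $v_\alpha$ and any
initial conditions with $B:=\HH(v_\alpha)<\infty$. By
Lemma~\ref{lem:peak}(i) and~(iii), the pair $(\alpha,B)$ satisfies all
the constraints, except that~\eqref{eq:stab} may hold with equality. The
midpoint of $(\alpha,B)$ and $(\alpha^*,B^*)$ is therefore feasible. So
$B^*\leq(B+B^*)/2$, that is, $B^*\leq B$.
\end{proof}

This completes the proof of the two main results of~\cite{SSR}. The
following remarks are not needed for it.

\begin{remark}[Strict Inequalities]
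\label{rem:strict}
Suppose that the LP is feasible, and relax $>$ to $\geq$
in~\eqref{eq:stab}. The relaxed LP has an optimal solution, since it
minimizes the continuous function $\max_iM(\q_i)$ over a compact set of
vectors $\alpha$. Join this solution to a feasible point of the original
LP. Every point of the segment, except possibly the relaxed solution
itself, is feasible for the original LP. By Theorem~\ref{thm:opt}(i), the
relaxed value is thus the infimum of $\HH(v_\alpha)$ over admissible
field stabilizing $v_\alpha$, whether or not that infimum is attained.
\end{remark}

\begin{remark}[Other Basis Functions]
Lemma~\ref{lem:peak} holds for every speed controller. Both theorems
therefore hold, with the same proofs, for any periodic basis functions
that are integrable over a cycle, once~\eqref{eq:box} is replaced by
$1/\vmax(\theta)\leq\sum_j\alpha_j\beta_j(\theta)\leq1/\vmin(\theta)$ for
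all $\theta$. There may then be infinitely many constraints.
\end{remark}

\begin{remark}[Recovering the Steady State]
\label{rem:steady}
Let $D>0$, and take $s_0$ as in the proof of Lemma~\ref{lem:peak}. For
$u\geq s_0+1$ we have
\[
z(u)=\max_{u-1\leq s\leq u}N(s,u).
\]
Here $\geq$ follows from~\eqref{eq:balance}, and $\leq$ follows by
deleting full cycles in~\eqref{eq:last}. This is the periodic form of
Reich's formula. Its right side is $1$-periodic in $u$ and does not
involve the initial conditions, so it is the steady state of
\cite[Proposition~III.4]{SSR}.
\end{remark}

\section{Multi-Robot Controllers}
\label{sec:multi}

Since the argument uses no periodic solution, it also applies to robots
that have no common period. Consider $R$ robots. Robot $r$ has its own
closed path, speed limits, coverage indicator $\I_r$, consumption rates
$c_r(\q)\geq0$, and controller $v_r$. These determine its position
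$\theta_r(t)$, its cycle time $T_r$, and its coverage times $\tau_r(\q)$.
As in~\cite{SSR}, consumption rates add. That is, with
\[
g(\q,t):=p(\q)-\sum_{r=1}^Rc_r(\q)\,\I_r(\theta_r(t),\q),
\]
we have $\dot Z=g$ where $Z>0$, and $\dot Z=\max\{g,0\}$ where $Z=0$.
Stability is again understood as in Definition~\ref{def:stable}.

\begin{lemma}[Stability for Arbitrary Cycle Times]
\label{lem:multi}
The controllers $v_1,\ldots,v_R$ are field stabilizing if and only if,
for every $\q\in Q$,
\[
\delta(\q):=\sum_{r=1}^Rc_r(\q)\frac{\tau_r(\q)}{T_r}-p(\q)>0 .
\]
\end{lemma}

\begin{proof}
Fix $\q$ and a time interval $[s,t]$. Let $a=\lfloor(t-s)/T_r\rfloor$.
The time during which robot $r$ covers $\q$ in this interval lies between
$a\tau_r$ and $(a+1)\tau_r$, and so does $(t-s)\tau_r/T_r$. Hence
\[
\Big|\int_s^tg+\delta\,(t-s)\Big|\leq C:=\sum_{r=1}^Rc_r\tau_r .
\]
As in~\eqref{eq:balance}, $Z(t)\geq Z(s)+\int_s^tg$, with equality if $Z$
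has no zero in $(s,t)$.

If $\delta\leq0$, then $Z(t)\geq Z(0)-C$ for all $t$, so no bound holds
for all initial conditions. If $\delta>0$, then $Z$ has a zero, since
otherwise $Z(t)\leq Z(0)+C-\delta t$ would become negative. For any later
time $t$, let $s\leq t$ be the last zero. Then $Z(t)=\int_s^tg\leq C$.
The constant $C$ does not depend on the initial conditions, and $Q$ is
finite, so the lemma follows.
\end{proof}

Now give robot $r$ the rectangular basis
$\beta_{r1},\ldots,\beta_{rn_r}$ on $n_r$ equal cells, with cell speed
limits $v_{r,\min}(j)$ and $v_{r,\max}(j)$ defined as before. Put
\[
K_r(\q,\beta_{rj}):=c_r(\q)\int_0^1\I_r(\theta,\q)\beta_{rj}(\theta)\,d\theta .
\]

\begin{theorem}[Field Stabilizing Controllers for Several Robots]
\label{thm:multi}
There exist admissible field stabilizing controllers $v_1,\ldots,v_R$,
each constant on its cells, if and only if the following constraints in
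the variables $\alpha_{rj}$ and $f_r$ are feasible:\footnote{In~\cite{SSR}
  the coefficients sum to $1$, which corresponds to basis functions of
  integral one. Ours have height one, so the sum is $n_r$. The lower
  bound on $\alpha_{rj}$ is printed there with $v_{r,\min}$ in place of
  $v_{r,\max}$.}
\begin{align*}
&\sum_{r=1}^R\sum_{j=1}^{n_r}\alpha_{rj}K_r(\q_i,\beta_{rj})>p(\q_i)
  &&\forall\; i,\\
&\sum_{j=1}^{n_r}\alpha_{rj}=n_r,\quad f_r>0 &&\forall\; r,\\
&\frac{f_r}{v_{r,\max}(j)}\leq\alpha_{rj}\leq\frac{f_r}{v_{r,\min}(j)}
  &&\forall\; r,j.
\end{align*}
Any feasible point gives such controllers through
$v_r=f_r/\sum_j\alpha_{rj}\beta_{rj}$.
\end{theorem}

\begin{proof}
Every controller that is constant on the cells can be written as
$v_r=f_r/\sum_j\alpha_{rj}\beta_{rj}$ with $f_r>0$ and
$\sum_j\alpha_{rj}=n_r$, and then $T_r=1/f_r$. The third line of
constraints restates admissibility. Since
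$c_r(\q)\tau_r(\q)/T_r=\sum_j\alpha_{rj}K_r(\q,\beta_{rj})$, the first
line is the condition of Lemma~\ref{lem:multi}.
\end{proof}

\section{A Worked Example}
\label{sec:example}

The following instance explains the two details mentioned in the
introduction. There is one robot, with $n=2$ cells and speed limits $1/3$
and $1$, so that $1\leq\alpha_j\leq3$. The point $\q_1$ is covered on
$[0,1/2]$, and $\q_2$ is covered on $[1/2,1]$. Both production rates are
$1$, while $c(\q_1)=3/2$ and $c(\q_2)=4$. Then $\ell=1$ at both points,
and
\begin{align*}
D(\q_1)&=(\alpha_1-2\alpha_2)/4, & M(\q_1)&=\alpha_2/2,\\
D(\q_2)&=(3\alpha_2-\alpha_1)/2, & M(\q_2)&=\alpha_1/2 .
\end{align*}
So $v_\alpha$ is field stabilizing exactly when
$2\alpha_2<\alpha_1<3\alpha_2$, and in that case
$\HH(v_\alpha)=\alpha_1/2$.

\textbf{Attainment:} Every admissible field stabilizing $v_\alpha$ has
cost $\alpha_1/2>\alpha_2\geq1$. For $0<\epsilon<1$, the choice
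$\alpha=(2+\epsilon,1)$ is admissible and field stabilizing, with cost
$1+\epsilon/2$. The infimum $1$ is therefore not attained. Thus
feasibility alone does not provide the optimal solution in
Theorem~\ref{thm:opt}(ii). Remark~\ref{rem:strict} covers this case.

\textbf{The limit of integration:} If $x_{k+1}$ were replaced by $y_k$
in~\eqref{eq:coef}, every coefficient $X_{1,0}(\q_i,\beta_j)$ would
vanish. The LP would then declare all of the controllers
$\alpha=(2+\epsilon,1)$ optimal with $B=0$, although their costs differ.

\section{Conclusions and Open Problems}
\label{sec:conclusions}

We have derived the linear programs of Smith, Schwager, and Rus from two
facts. The field changes over an arc by at least the net production, with
equality if it stays positive. Under a stabilizing controller, a full
cycle has negative net production. The periodic steady state is a
consequence of these facts, and is not needed to find the optimal
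controller.

For several robots we have treated stability only. Minimizing the
long-run peak in that setting was left open in \cite[Remark~IV.6]{SSR},
and our argument does not settle it. With one robot, the relevant arcs
have endpoints that do not depend on the controller, which is why their
net production is linear in $1/v$. With several robots, the arcs traveled
during a common time interval depend on the speeds and on the starting
positions.

\end{document}
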